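# The Exact Number of Continuous Components Needed to Approximate Conditional Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixture density networks and Gaussian process mixtures predict a density through a fixed list of components whose weights and parameters vary continuously with the input. A conditional density that is a $K$-component Gaussian mixture at every input need not admit such a list of length $K$, even approximately. We determine the worst-case length for every $K$. Let $r$ be the number of parameters of one component, and let $\alpha(K)$ be the smallest digit sum of $K$ in a prime base. To approximate every continuous conditional $K$-mixture, uniformly in total variation, on every compact input space of dimension at most $d$, exactly
$$K+\min\{d,\ (r-1)(K-\alpha(K))\}$$
components are needed. The true components may collide, appear and vanish, and the fitted weights may depend on the input. For scalar outputs with unknown variances and $d\ge K-1$, the count is $2K-\alpha(K)$. The same count is the threshold for uniformly consistent estimation from dense, increasingly replicated inputs. For separated Lipschitz truths on unions of cubes, we also find the optimal worst-case rate of the integrated error under a Lipschitz constraint. The main tool is a transfer construction that remains valid at collisions.

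## 1 Introduction

Many conditional density estimators attach one regression function to each mixture component. A mixture density network (MDN) gives each component its own output units (Bishop, 1994). The Generalized Gaussian Mixture Process (GGMP) fits mixtures locally, matches their components across inputs, and smooths each matched track (Anonymous, 2027). Both produce components whose labels are continuous over the whole input space.

The data-generating density carries no labels. The GGMP guarantees assume that labeled, separated tracks exist, and its universality result allows the number of components to grow with the accuracy. This leaves open a basic question. If the truth has at most $K$ components at each input, how many continuously labeled components does a model need?

A count of dimensions shows that $K+(r-1)(K-1)$ are enough. We show that, for $r\ge2$, this bound is attained only when $K$ is a prime power, and we find the exact number in all cases. Our contributions are the following.

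- The exact count for all $K$, all parameter dimensions and all input dimensions, with no separation and no lower bound on the true weights (Theorem 3.1). It also gives the exact number of outputs for continuous prediction of $K$-point multisets (Theorem 3.2).
- A method for passing through collisions. Existing arguments for related problems average over a covering space, which ceases to be a covering where components meet. We average separately for each number of distinct components and combine the results (Propositions B.4 and B.5).
- Two consequences: the threshold for uniformly consistent estimation (Corollary 3.3), and the sharp effect of each extra component on the integrated error for separated Lipschitz truths (Theorem 3.5).

## 2 Related Work

Universal approximation results for conditional mixtures let the number of components increase as the error decreases (Norets, 2010; Nguyen et al., 2021; Anonymous, 2027, Proposition 3.1). Work on label switching concerns the choice of a permutation (Stephens, 2000). In set prediction, the discontinuity forced by ordering a set is called the responsibility problem (Zhang et al., 2020; Hayes et al., 2023). We ask how many additional outputs remove that discontinuity.

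A second line studies a different quantity: the number of open sets needed to order $K$ distinct points continuously on each. This Schwarz genus was introduced into complexity theory by Smale (1987). Vassiliev (1988) and Karasev (2009) bounded it below using digit sums. Two recent preprints prove those bounds sharp (arXiv:2612.29248; arXiv:2612.34510), extending an argument of Özaydin (1987). They are the closest work in method. Splitting $K$ into prime powers, combining different primes, and concluding in the stable range all appear in this line. Their genus theorems concern distinct points, on which permutations act freely. That hypothesis fails for mixtures with collisions.

Our lower bound uses the Borsuk–Ulam theorem for configuration spaces (Karasev et al., 2014; Blagojević & Ziegler, 2014), together with the count showing that the theorem of Tverberg (1966) is tight. We also use the cells of Fox & Neuwirth (1962), the transfer for finite coverings (Kahn & Priddy, 1972), and a projection onto skeleta in the manner of Federer & Fleming (1960).

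## 3 Approach

### 3.1 A motivating example and its obstruction

Identify $\theta\in\mathbb C$ with the univariate Gaussian $\varphi_\theta$ of mean $\operatorname{Re}\theta$ and log-variance $\operatorname{Im}\theta$. On the closed unit disc, let
$$p^*(\cdot\mid x)=\tfrac12\varphi_{\sqrt x}+\tfrac12\varphi_{-\sqrt x}.$$
This density is continuous in $x$. An accurate two-component model must place one component near each square root (Lemma B.1). It would then select a continuous square root on the unit circle, which is impossible.

No fixed number of components with constant weights gives arbitrary accuracy either, because the heaviest one would make the same selection. With input-dependent weights, a component can fade out, move and fade in again. Theorem 3.1 shows that three components then suffice.

### 3.2 Conditional mixtures and the exact count

Fix one of the following Gaussian families on $\mathbb R^p$:

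- known covariance, with $r=p$;
- isotropic covariance, with $r=p+1$;
- diagonal covariance, with $r=2p$;
- full covariance, with $r=p(p+3)/2$.

Write its members as $\varphi_\theta$, where $\theta\in\mathbb R^r$ lists the mean and the free entries of the logarithm of the covariance.

An *input space* $\mathcal X$ is a compact subset of a Euclidean space. Dimension means covering dimension, so subsets of $\mathbb R^d$ have dimension at most $d$. A *conditional $K$-mixture* is a map $x\mapsto p^*(\cdot\mid x)$, continuous in total variation, whose values are mixtures of at most $K$ members of the family. A *labeled $M$-mixture* is
$$q(\cdot\mid x)=\sum_{m=1}^M w_m(x)\,\varphi_{\theta_m(x)},$$
where $w:\mathcal X\to\Delta^{M-1}$ and $\theta_m:\mathcal X\to\mathbb R^r$ are continuous. We say that $M$ components *suffice on* $\mathcal X$ if every conditional $K$-mixture on $\mathcal X$ satisfies
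$$\inf_q\ \sup_{x\in\mathcal X}D_{\rm TV}\big(q(\cdot\mid x),p^*(\cdot\mid x)\big)=0,$$
where $q$ ranges over labeled $M$-mixtures.

For a prime $\ell$, let $\alpha_\ell(K)$ be the sum of the base-$\ell$ digits of $K$. Put
$$\alpha(K)=\min_\ell\alpha_\ell(K),\qquad E=(r-1)\big(K-\alpha(K)\big).$$
We assume $K\ge2$ throughout. Then $\alpha(K)=1$ exactly when $K$ is a prime power.

**Theorem 3.1 (Exact number of components).** *The least $M$ that suffices on every input space of dimension at most $d$ is*
$$M^*=K+\min\{d,E\}.$$
*On the cube $[0,1]^n$, the least sufficient $M$ lies between $K+\min\{\lfloor (n-1)/2\rfloor,E\}$ and $K+\min\{n,E\}$. In particular, it equals $K+E$ when $n\ge2E+1$.*

The lower bound applies to every architecture with continuous outputs, whatever its size. The upper bound applies to every architecture that can approximate continuous weights and parameters uniformly.

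### 3.3 Construction

The geometric content of the theorem is a statement about point sets.

**Theorem 3.2 (Continuous covering lists).** *Let $\delta>0$. There is a continuous, permutation-invariant map $\Lambda:(\mathbb R^r)^K\to(\mathbb R^r)^M$ such that every $y_i$ lies within $\delta$ of an entry of $\Lambda(y)$ if and only if $M\ge K+E$.*

The construction has three stages. First, we record the approximate lexicographic order of the points. The problem becomes one of assigning disjoint sets of output slots to distinct clusters, continuously over a finite complex (Appendix B.2).

Second, we solve this problem with side information. Whenever the points are grouped into $k$ clusters, we suppose that the clusters carry tags taking at least $\alpha(k)$ values. Points with different tags need not be compared, which lowers the dimension of the problem. Tags for different groupings may disagree. Each change of grouping costs one dimension, and each merger of clusters frees one slot to pay for it (Appendix B.3).

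Third, we remove the tags. For fixed $k$, the possible tags form coverings whose degrees have greatest common divisor one, so they have a signed average of total degree one. We multiply these averages over $k$. Freudenthal's theorem then turns the product into a single continuous assignment (Appendix B.4).

### 3.4 Estimation and approximation guarantees

**Corollary 3.3 (Consistency without separation).** *Suppose that $T_N$ independent outputs are observed at each of $N$ inputs, that the fill distance of the inputs tends to zero, and that $T_N/\log N\to\infty$.*

*If $M\ge M^*$, then on each input space of dimension at most $d$ there is an estimator $\hat q$, with values in the labeled $M$-mixtures, such that*
$$\sup_xD_{\rm TV}\big(\hat q(\cdot\mid x),p^*(\cdot\mid x)\big)\xrightarrow{\ \mathbb P\ }0$$
*for every conditional $K$-mixture $p^*$. If $M<M^*$, there are such an input space and a conditional $K$-mixture for which this error is bounded away from zero for every labeled $M$-mixture.*

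With too few components, a model can still confine its error to a small set by varying quickly. We quantify this for well-behaved truths.

**Assumption 3.4.** The input space is a finite union of closed unit cubes of the lattice $\mathbb Z^n$. Near each input, $p^*(\cdot\mid x)=\sum_{i=1}^K\pi_i(x)\varphi_{y_i(x)}$, where the $\pi_i$ are positive and Lipschitz, and the $y_i$ are distinct and Lipschitz. These labels need only exist locally.

Let $\mathcal R_M(L)$ be the infimum of $\int_{\mathcal X}D_{\rm TV}(q(\cdot\mid x),p^*(\cdot\mid x))\,dx$ over labeled $M$-mixtures with $L$-Lipschitz weights and parameters.

**Theorem 3.5 (Integrated error).** *Let $M\ge K$.*

*(i) Under Assumption 3.4, $\mathcal R_M(L)=O(L^{-(M-K+1)})$ as $L\to\infty$. If $M\ge K+E$, then $\mathcal R_M(L)=0$ for all large $L$.*

*(ii) If $M<K+E$, there are $n$, $\mathcal X$ and $p^*$ satisfying Assumption 3.4, and $c>0$, such that $\mathcal R_M(L)\ge cL^{-(M-K+1)}$ for all $L\ge1$.*

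## 4 Worked cases

Table 1 lists $K+E$, which is the answer when $d\ge E$.

**Table 1:** Components needed when the input dimension is unrestricted.

| $K$ | 2 | 3 | 5 | 6 | 10 | 21 | 25 |
|---|---|---|---|---|---|---|---|
| $\alpha(K)$ | 1 | 1 | 1 | 2 | 2 | 3 | 1 |
| Scalar, known variance ($r=1$) | 2 | 3 | 5 | 6 | 10 | 21 | 25 |
| Scalar, unknown variance ($r=2$) | 3 | 5 | 9 | 10 | 18 | 39 | 49 |
| Bivariate, diagonal ($r=4$) | 5 | 9 | 17 | 18 | 34 | 75 | 97 |
| Bivariate, full ($r=5$) | 6 | 11 | 21 | 22 | 42 | 93 | 121 |

Only scalar mixtures with known variance need no extra components. The cost of a true component is uneven: the fifth adds $r$ model components, and the sixth adds one. For two-dimensional inputs, $K+2$ components always suffice.

## 5 Discussion and conclusion

The number of components selected by local fits can be too small for a global model, even with unlimited data. The shortfall is bounded independently of the accuracy, and Theorem 3.1 gives its worst case. Input-dependent weights are needed for such a bound even when the true weights are equal. Below the threshold, each added component improves the worst-case integrated error by one power of the Lipschitz constant.

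Two questions remain open. For a cube of small dimension, Theorem 3.1 gives bounds that need not coincide. Also, our constructions prove existence. They give no efficient training procedure, and we do not show that gradient descent finds these representations.

## A Topological background

Write $[K]=\{1,\dots,K\}$, $\mathfrak S_K$ for its permutation group, and $C_+$ for a space $C$ with a disjoint base point. A map is *$m$-connected* if it is bijective on $\pi_i$ for $i<m$ and surjective on $\pi_m$. We use five facts.

**(F1)** For $k\le M$, let $C_{k,M}$ be the space of $k$-tuples of points of $\Delta^{M-1}$ with pairwise disjoint supports. It is a polyhedron of dimension $M-k$, and it is $(M-k-1)$-connected (Bárány et al., 1981).

**(F2)** If $C$ is a based $(c-1)$-connected complex with $c\ge1$, then $C\to\Omega^n\Sigma^nC$ is $(2c-1)$-connected. This is Freudenthal's theorem (May, 1999).

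**(F3)** Let $\iota:C\to T$ be $m$-connected, and let $D$ be a cell of dimension at most $m$. Given $f:\partial D\to C$, $g:D\to T$ and a homotopy $\iota f\simeq g|_{\partial D}$, both $f$ and the homotopy extend over $D$ (May, 1999).

**(F4)** Let $u_b$ be a continuous family of based degree-one self-maps of $S^n$, indexed by a finite complex. There is another such family $v_b$ such that the family $u_b\circ v_b$ is homotopic to the constant family at the identity. Indeed, these maps form a path-connected monoid, so homotopy classes of families form a group.

**(F5)** For $r,n\ge2$, the space of $n$ distinct labeled points in $\mathbb R^r$ contains a finite free $\mathfrak S_n$-complex $\mathcal F(r,n)$ of dimension $(r-1)(n-1)$. Let $W_n\subset\mathbb R^n$ be the vectors with sum zero. If $n$ is a power of a prime $\ell$, then the bundle with fiber $W_n^{\oplus(r-1)}$ over $\mathcal F(r,n)/\mathfrak S_n$ has nonzero Euler class, with coefficients in $\mathbb F_\ell$ twisted by its orientation.

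For (F5), see Blagojević & Ziegler (2014, Theorem 3.13 and Section 4). Their cocycle equals $1$ on the single orbit of top cells. Coboundaries take values there that are integer combinations of the numbers $\binom ni$ with $0<i<n$.

## B Proofs and theoretical results

### B.1 From densities to multisets

Finite Gaussian mixtures are identifiable (Yakowitz & Spragins, 1968), so $p^*(\cdot\mid x)$ has a unique finitely supported mixing measure $G_x$. We compare mixing measures in the Lévy–Prokhorov distance.

**Lemma B.1.** *Fix a conditional $K$-mixture, an integer $M$ and $\eta>0$. There is $\epsilon>0$ with the following property. If a mixture of at most $M$ components is within $\epsilon$ of some $p^*(\cdot\mid x)$ in total variation, then its mixing measure is within $\eta$ of $G_x$. In particular, $x\mapsto G_x$ is weakly continuous.*

*Proof.* By compactness of $\mathcal X$, it is enough to prove the following. If mixtures with boundedly many components converge in total variation to a finite mixture, then their mixing measures converge weakly to its mixing measure.

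Pass to a subsequence on which the weights converge and each parameter either converges or tends to infinity. Along a further subsequence, a component of the second kind converges vaguely to zero or weakly to a singular Gaussian. Its limiting weight is zero, because the limit of the mixtures is a probability density. Identifiability determines the limit of the remaining components. □

Let $\operatorname{Sym}^K=(\mathbb R^r)^K/\mathfrak S_K$ be the space of $K$-point multisets. The next lemma deals with vanishing weights.

**Lemma B.2.** *For every $\delta>0$ there is a continuous map $x\mapsto S_x\in\operatorname{Sym}^K$ such that $G_x\{\theta:\operatorname{dist}(\theta,S_x)>\delta\}\le\delta$ for all $x$.*

*Proof.* Let $d=\dim\mathcal X$, and set
$$m_j=\delta(2K)^{j-d-2},\qquad \rho_j=\delta\,8^{\,j-d-1},\qquad \eta=\min\{m_0,\rho_0\}.$$
Choose a finite open cover with nerve of dimension at most $d$, so fine that $G_x$ and $G_{x'}$ are at distance less than $\eta$ whenever $x,x'$ lie in intersecting members. For such $x,x'$ and $j\ge1$, every atom of $G_x$ with mass at least $m_j$ is within $\eta$ of an atom of $G_{x'}$ with mass at least $(m_j-\eta)/K\ge m_{j-1}$.

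For a finite set $A$, let $Z(A,\rho)\subset\operatorname{Sym}^K$ consist of the multisets that meet the closed $\rho$-ball about each point of $A$.

*Step 1 (contractibility).* Suppose that $|A|\le K$ and that the points of $A$ are more than $3\rho$ apart. Deform $\mathbb R^r$ radially inward in the disjoint $3\rho/2$-balls about them, until each $\rho$-ball has collapsed to its center. This deforms $Z(A,\rho)$, within itself, into the multisets that contain $A$. Now shrink the other $K-|A|$ points to the origin. Thus $Z(A,\rho)$ is contractible.

*Step 2 (extension over the nerve).* For each $j$-simplex $\sigma$ of the nerve, choose an input in one of its members. Let $A_\sigma$ be the set of atoms with mass at least $m_j$ at that input. We map $\sigma$ into $Z(A_\sigma,\rho_j)$ by induction on $j$, starting with any admissible values at the vertices.

The boundary of $\sigma$ already maps into $Z(A_\sigma,\rho)$, where $\rho=2\rho_{j-1}$. Choose a maximal subset $A'\subset A_\sigma$ with mutual distances above $3\rho$. Then
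$$Z(A_\sigma,\rho)\subset Z(A',\rho)\subset Z(A_\sigma,4\rho)=Z(A_\sigma,\rho_j).$$
The middle space is contractible, so the map extends over $\sigma$.

*Step 3 (conclusion).* Compose with the map from $\mathcal X$ to the nerve given by a partition of unity. Every atom of $G_x$ with mass at least $m_{d+1}=\delta/(2K)$ is within $\eta+\rho_d<\delta$ of $S_x$. The other atoms have total mass at most $\delta/2$. □

### B.2 Types and colorings

**Types.** The *type* of $y\in(\mathbb R^r)^K$ records two things for each pair $i\ne j$: the first coordinate $e_{ij}$ in which $y_i$ and $y_j$ differ, and which point is smaller in that coordinate. If $y_i=y_j$, put $e_{ij}=r+1$.

The *level-$e$ partition* of $[K]$ puts $i$ and $j$ together when $e_{ij}>e$. The classes at level $r$ are the *clusters*. A type orders its clusters linearly, so a permutation fixes a type exactly when it preserves each cluster.

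Write $t\le t'$ if $e_{ij}\le e'_{ij}$ for all pairs, with the same order whenever $e_{ij}=e'_{ij}\le r$. Let $\mathcal K$ be the simplicial complex of chains of types. For a simplex $\sigma$, let $\lambda(\sigma)$ be the cluster partition of its largest type, and let $k(\sigma)=|\lambda(\sigma)|$.

Along a chain all levels coarsen, and each step strictly coarsens at least one. Hence
$$\dim\sigma\le(r-1)(K-1)+K-k(\sigma).\tag{1}$$

**Colorings.** A tuple $c=(c_1,\dots,c_K)\in(\Delta^{M-1})^K$ is *proper* for a partition if $c_i$ and $c_j$ have disjoint supports whenever $i,j$ lie in different classes.

A *partitioned complex* is a finite simplicial $\mathfrak S_K$-complex with a partition $\lambda(\sigma)$ of $[K]$ assigned equivariantly to each simplex, subject to two conditions:

- the partition of each face of $\sigma$ refines $\lambda(\sigma)$;
- the stabilizer $H_\sigma$ fixes $\sigma$ pointwise and preserves each class of $\lambda(\sigma)$.

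The complex $\mathcal K$ is an example. A *coloring* is a continuous equivariant map to $(\Delta^{M-1})^K$ whose values on each $\sigma$ are proper for $\lambda(\sigma)$.

Let $C_\sigma$ be the polyhedron of $H_\sigma$-fixed tuples that are proper for $\lambda(\sigma)$. If $\tau$ is a face of $\sigma$, then $C_\tau\subset C_\sigma$. Moving each $c_i$ linearly to the average over its class deformation retracts $C_\sigma$ onto a copy of $C_{|\lambda(\sigma)|,M}$. By (F1),
$$C_\sigma\text{ is }(M-|\lambda(\sigma)|-1)\text{-connected}.\tag{2}$$

**Lemma B.3.** *A partitioned complex has a coloring if $\dim\sigma\le M-|\lambda(\sigma)|$ for all $\sigma$.*

*Proof.* Proceed by dimension. For one simplex in each orbit, use (2) to extend the map $\partial\sigma\to C_\sigma$. Extend to the orbit by equivariance. This is consistent because $H_\sigma$ acts trivially on both $\sigma$ and $C_\sigma$. □

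In particular, the $d$-skeleton of $\mathcal K$ has a coloring with $M=K+d$. If $r=1$, then all of $\mathcal K$ has one with $M=K$, by (1).

**From colorings to lists.** For $u>0$, define a type $t_u(y)$ as follows. Sort the points by their first coordinate and split them at gaps larger than $u$. Split each resulting class in the same way by the second coordinate, and continue through all $r$ coordinates.

By induction on the level, all partitions coarsen as $u$ grows. A pair first separated at level $e$ is always ordered by coordinate $e$ of $y$. Thus $t_u(y)$ is nondecreasing in $u$. For $\eta>0$, let
$$h(y)=\frac1\eta\int_0^\eta t_u(y)\,du\ \in\mathcal K,$$
where the integral is a convex combination of vertices. This map is equivariant. It is continuous because, at each $y$, the function $t_u$ is locally constant for all but finitely many $u$.

Given a coloring, evaluate it at $h(y)$ and set
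$$\Lambda_m(y)=\frac{\sum_i c_{im}\,y_i}{\max\{\sum_ic_{im},\,1/M\}}.\tag{3}$$
This list is continuous and permutation-invariant. For each $i$ there is an $m$ with $c_{im}\ge1/M$. By properness, $\Lambda_m(y)$ is then a convex combination of points in the cluster of $i$ in some $t_u(y)$ with $u\le\eta$. It therefore lies within $\sqrt r\,K\eta$ of $y_i$.

### B.3 Coloring with tags

In this subsection and the next, $r\ge2$ and $M=K+E$.

A *tagging* of a partition with $k$ classes is a function $z:[K]\to[K]$ that is constant on classes and takes at least $\alpha(k)$ values. Consider pairs $(t,z)$ in which $z$ tags the clusters of $t$. Write $(t,z)\le(t',z')$ if $t\le t'$ and, when the two types have the same clusters, $z=z'$. Let $\widetilde{\mathcal K}$ be the complex of chains of such pairs.

Its points have a simple description. Group the types in a point $b\in\mathcal K$ by their number of clusters:
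$$b=\sum_{k=1}^K\omega_kb_k.\tag{4}$$
When $\omega_k>0$, the point $b_k$ lies in the subcomplex $\mathcal K_k$ of types with $k$ clusters, and all its types have the same clusters. A point of $\widetilde{\mathcal K}$ is a point $b$ together with a tagging $z_k$ of those clusters for each $k$ with $\omega_k>0$. Taggings for different $k$ are unrelated.

As before, assign to each simplex the cluster partition of its largest type.

**Proposition B.4.** *The complex $\widetilde{\mathcal K}$ has a coloring.*

*Proof.* We map it to a partitioned complex to which Lemma B.3 applies.

*Step 1 (forgetting comparisons).* For a simplex $\tau$ of $\widetilde{\mathcal K}$, let $t(\tau)$ be its largest type. Let $D(\tau)$ be the set of pairs (cluster partition, tagging) that occur in $\tau$. Call $i$ and $j$ *companions* if every tagging in $D(\tau)$ gives them the same value. Let $s(\tau)$ be the restriction of $t(\tau)$ to pairs of companions, and put
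$$f(\tau)=(D(\tau),s(\tau)).$$
Let $\mathcal Q$ be the complex whose simplices are the sets $\{f(\tau_0),\dots,f(\tau_n)\}$ for flags $\tau_0\subset\dots\subset\tau_n$. Then $f$ is an equivariant simplicial map from the barycentric subdivision of $\widetilde{\mathcal K}$ to $\mathcal Q$. Assign to this simplex of $\mathcal Q$ the coarsest partition $\lambda$ occurring in $D(\tau_n)$. Its faces receive refinements of $\lambda$.

*Step 2 (stabilizers).* Along a flag, $D$ grows. While $D$ is constant, each change in $s$ increases the sum of its levels. The vertices of a simplex of $\mathcal Q$ are therefore distinguished by permutation-invariant numbers, and its stabilizer fixes each vertex.

Suppose that a permutation fixes the vertex $(D,s)=f(\tau_n)$. The set $D$ contains at most one pair for each number of clusters, so the permutation fixes each tagging. It thus preserves each class of companions.

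On such a class, $s$ defines an ordering with ties, and the tied pairs are exactly those in a common class of $\lambda$. A permutation preserving a finite ordering with ties sends each element to one tied with it. Hence the permutation preserves each class of $\lambda$, and $\mathcal Q$ is a partitioned complex.

*Step 3 (dimension).* Fix a flag and let $k=|\lambda|$. Since $1\le|D(\tau_0)|\le|D(\tau_n)|\le K-k+1$, at most $K-k$ steps change $D$.

To count the other steps, let $k_0$ be the number of clusters of $t(\tau_0)$. Let $\beta$ be the partition of $[K]$ by the values of its tagging. Let $n_e(a)$ be the number of classes in the common refinement of $\beta$ and the level-$e$ partition of $t(\tau_a)$. Both partitions are unions of clusters of $t(\tau_0)$, so
$$\alpha(k_0)\le n_e(a)\le k_0.$$
Also, $n_e(a)$ is nonincreasing in $a$.

Consider a step that changes $s$ but not $D$. The level of some pair of companions rises from $e$ to $e'>e$. The clusters are unchanged, so $e'\le r$ and $e\le r-1$. Companions lie in a common class of $\beta$, because the tagging that defines $\beta$ belongs to every $D(\tau_a)$. Therefore $n_e$ strictly decreases at this step.

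There are thus at most $(r-1)(k_0-\alpha(k_0))$ such steps. Adding one to an integer raises each digit sum by at most one, so $n-\alpha(n)$ is nondecreasing in $n$. The number of such steps is consequently at most $E$. The simplex of $\mathcal Q$ has dimension at most
$$E+K-k=M-k.$$
Lemma B.3 gives a coloring of $\mathcal Q$. Composing it with $f$ colors $\widetilde{\mathcal K}$. □

### B.4 Removing the tags

**Proposition B.5.** *The complex $\mathcal K$ has a coloring with $M=K+E$.*

*Proof.* Let $\tilde c$ be the coloring from Proposition B.4. Take $n>M$ large. Permutations act trivially on all spheres below.

*Step 1 (a transfer for each number of clusters).* The stabilizer of a point of $\mathcal K_k$ preserves each cluster, so it fixes every tagging. The taggings therefore form a finite covering space of $\mathcal K_k/\mathfrak S_K$.

For a prime $\ell$, use the base-$\ell$ expansion to write $k=k_1+\dots+k_a$, where $a=\alpha_\ell(k)$ and each $k_i$ is a power of $\ell$. The taggings that give the value $i$ to exactly $k_i$ clusters form a subcover of degree $k!/\prod_ik_i!$. By Legendre's formula, $\ell$ has exponent $(k-a)/(\ell-1)$ in both numerator and denominator. This degree is prime to $\ell$, so the degrees of all these subcovers have greatest common divisor one.

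Embed the covering space in $\mathbb R^n$. Given a subcover, take small disjoint balls of a fixed radius about the points of each fiber. Collapse their complement in $S^n=\mathbb R^n\cup\{\infty\}$, and identify each collapsed ball with $S^n$ by translation and a fixed rescaling. This gives a continuous equivariant family of based maps
$$S^n\to S^n\wedge\operatorname{Tag}(b)_+,\qquad b\in\mathcal K_k,$$
where $\operatorname{Tag}(b)$ is the finite set of taggings. After the tagging is forgotten, the degree of each map is the degree of the subcover.

Add these families with suitable integer coefficients, by pinching and reflecting the source sphere, to obtain degree one. Then precompose with an inverse from (F4), chosen over $\mathcal K_k/\mathfrak S_K$. We obtain two families:

- an equivariant family $\Psi^k_b:S^n\to S^n\wedge\operatorname{Tag}(b)_+$;
- an invariant homotopy $g^k_{b,u}:S^n\to S^n$, $u\in[0,1]$, from the identity to $\Psi^k_b$ with its tagging forgotten.

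*Step 2 (multiplying the transfers).* Write $b\in\mathcal K$ as in (4), put $\gamma=1/(2K)$, and define
$$b'=\frac{\sum_k(\omega_k-\gamma)_+\,b_k}{\sum_k(\omega_k-\gamma)_+}.$$
The denominator is positive because some $\omega_k\ge1/K$.

Let $v=v_1\wedge\dots\wedge v_K\in S^{nK}$. Treat each factor according to its weight:

- If $\omega_k\ge\gamma$, apply $\Psi^k_{b_k}$ to $v_k$, obtaining a point $v_k'$ and a tagging $z_k$.
- If $0<\omega_k<\gamma$, put $v_k'=g^k_{b_k,\omega_k/\gamma}(v_k)$.
- If $\omega_k=0$, put $v_k'=v_k$.

If some $v'_k$ is the base point, let $\Phi_b(v)$ be the base point. Otherwise we have a tagging for every $k$ that has positive weight in $b'$, and we set
$$\Phi_b(v)=v_1'\wedge\dots\wedge v_K'\wedge\tilde c(b',z).$$

This is jointly continuous in $(b,v)$. At $\omega_k=\gamma$, the two definitions of $v_k'$ agree, and $z_k$ has zero weight in $(b',z)$. As $\omega_k\to0$, the homotopy tends to the identity uniformly in $b_k$. Continuity at the base point follows from compactness of $(\Delta^{M-1})^K$.

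The family $\Phi$ is equivariant, and its projection to $S^{nK}$ has degree one. If $b\in\sigma$, then $b'\in\sigma$, so $\tilde c(b',z)$ is proper for $\lambda(\sigma)$. The group $H_\sigma$ fixes $b'$ and all the taggings, so it fixes $\tilde c(b',z)$. Writing $m=nK$, we have
$$\Phi_b:S^m\to S^m\wedge(C_\sigma)_+\qquad(b\in\sigma).$$

*Step 3 (comparison with a single value).* For a space $C$, let $\mathcal T(C)$ be the homotopy fiber over the identity of the projection
$$\Omega^m(S^m\wedge C_+)\to\Omega^mS^m.$$
Apply (F4) over $\mathcal K/\mathfrak S_K$ to the projection of $\Phi$. After precomposing with the inverse, and retaining the homotopy to the identity, we obtain an equivariant map $\Phi'$ on $\mathcal K$ that sends each $\sigma$ into $\mathcal T(C_\sigma)$.

There is a natural map $\iota:C\to\mathcal T(C)$. It sends $x$ to the map $v\mapsto v\wedge x$, with the constant path. We claim that $\iota$ is $(2c-1)$-connected if $C$ is a $(c-1)$-connected polyhedron and $1\le c<m$.

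Choose a base point in $C$. Then $S^m\wedge C_+\simeq S^m\vee\Sigma^mC$, and the map from this wedge to $S^m\times\Sigma^mC$ is $(2m+c-1)$-connected. Taking $m$-fold loops and then homotopy fibers shows that $\mathcal T(C)\to\Omega^m\Sigma^mC$ is $(m+c-1)$-connected, and hence $2c$-connected. Its composite with $\iota$ is the map in (F2). The claim follows.

*Step 4 (the range condition).* We have $2\alpha(K)\le K$. This is clear if $\alpha(K)=1$. If $\alpha(K)=2$, then $K\ge6$. If $\alpha(K)\ge3$, then $K\ge2^{\alpha(K)}-1\ge2\alpha(K)$.

For a simplex $\sigma$, put $c=M-k(\sigma)\ge E\ge1$. By (1),
$$\dim\sigma\le c+(r-1)(\alpha(K)-1)\le c+E-1\le2c-1.$$
By (2) and Step 3, the map $\iota:C_\sigma\to\mathcal T(C_\sigma)$ is $(2c-1)$-connected.

Now apply (F3) by increasing dimension, to one simplex in each orbit. It constructs a map $\sigma\to C_\sigma$ and a homotopy in $\mathcal T(C_\sigma)$ from its image under $\iota$ to $\Phi'$. Both extend the choices made on $\partial\sigma$. Since $H_\sigma$ acts trivially on $\sigma$, $C_\sigma$ and $\mathcal T(C_\sigma)$, these choices extend equivariantly. The resulting map is a coloring. □

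### B.5 The lower bound

Let $r\ge2$. Choose a prime $\ell$ attaining $\alpha=\alpha(K)$, and write $K=K_1+\dots+K_\alpha$ with each $K_a$ a power of $\ell$. Put
$$P=\prod_a\mathcal F(r,K_a),\qquad H=\prod_a\mathfrak S_{K_a},$$
where $\mathcal F(r,1)$ is a point. Then $P$ is a free $H$-complex of dimension $E$. Translating the factors far apart identifies each point of $P$ with a configuration of $K$ distinct points, divided into $\alpha$ blocks.

Triangulate $P/H$. For $0\le j\le E$, let $X_j$ be its $j$-skeleton, and let $P_j\subset P$ be the preimage of $X_j$.

**Proposition B.6.** *Let $0\le j\le E$ and $M<K+j$. Let $y:P_j\to(\mathbb R^r)^K$ be continuous and $H$-equivariant, with all pairwise distances at least $\Delta>0$. For any continuous $\theta_1,\dots,\theta_M:X_j\to\mathbb R^r$, there is a point at which some $y_i$ is at distance at least $\Delta/2$ from every $\theta_m$.*

*Proof.* The case $M<K$ is immediate, so assume $M\ge K$. By repeating an entry, we may take $M=K+j-1$. If the conclusion fails, then
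$$c_{im}=\frac{(\Delta/2-|y_i-\theta_m|)_+}{\sum_{m'}(\Delta/2-|y_i-\theta_{m'}|)_+}\tag{5}$$
defines an equivariant map $P_j\to C_{K,M}$.

*Step 1 (extension to $P$).* By (F1), $C_{K,M}$ has dimension $j-1$, and $C_{K,M+1}$ is $(j-1)$-connected. The inclusion of the first in the second is therefore null-homotopic. Since $H$ acts freely, our map extends equivariantly to $P_{j+1}\to C_{K,M+1}$ when $j<E$. Iterating gives an equivariant map $c:P\to C_{K,K+E-1}$.

*Step 2 (generic points).* Choose generic points $\xi_1,\dots,\xi_{K+E-1}\in\mathbb R^{r-1}$. Suppose that $s$ of them split into $n$ nonempty disjoint sets whose convex hulls have a common point.

Such a tuple is determined by the common point, $s-n$ barycentric coefficients, and all but one point in each set, where the omitted point has positive coefficient. These tuples form a null set unless
$$(r-1)+r(s-n)\ge(r-1)s.$$
Genericity therefore forces $s\ge r(n-1)+1$.

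*Step 3 (a common point in each block).* Put $g_i=\sum_mc_{im}\xi_m$. Subtracting the mean of the $g_i$ within each block gives an equivariant map
$$P\to\bigoplus_aW_{K_a}^{\oplus(r-1)}.$$
The Euler class of the associated bundle is the cross product of the classes in (F5). It is nonzero by the Künneth theorem over $\mathbb F_\ell$, so the map has a zero.

At this zero, the $g_i$ agree within each block. By Step 2, block $a$ uses at least $r(K_a-1)+1$ indices. Different blocks use disjoint indices, so the total is at least $rK-(r-1)\alpha=K+E$. Only $K+E-1$ indices exist, which is a contradiction. □

### B.6 Proofs of Theorems 3.1 and 3.2 and Corollary 3.3

*Proof of Theorem 3.2.* The complex $\mathcal K$ has a coloring with $M=K+E$, by Proposition B.5 for $r\ge2$ and by Lemma B.3 for $r=1$. Formula (3), with $\eta$ small, gives the list.

For necessity when $r\ge2$, rescale $P$ so that $\Delta>2\delta$, and apply Proposition B.6 with $j=E$. When $r=1$, use $K$ widely separated points. □

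*Proof of Theorem 3.1.*

*Step 1 (lists).* Let $S_x$ be as in Lemma B.2. Theorem 3.2 gives $K+E$ continuous functions $\theta_m(x)$ that cover $S_x$ within $\delta$. We show that $K+d$ functions can also do so.

Give each type a rank, namely its total number of classes over all levels. Ranks are permutation-invariant and are distinct along a chain. For any ordering $y$ of $S_x$, let $a_\nu(x)$ be the weight in $h(y)$ of the vertex of rank $\nu$, taken as zero if there is none.

The open sets $\{a_\nu>0\}$ cover $\mathcal X$. Since $\dim\mathcal X\le d$, they have a subordinate partition of unity $(a'_\nu)$ with at most $d+1$ nonzero terms at each point. Replace the weights $a_\nu$ in $h(y)$ by $a'_\nu$. The new point lies in the $d$-skeleton and uses only vertices of $h(y)$. It is continuous and equivariant in $(x,y)$. Apply (3) with the coloring of the $d$-skeleton from Lemma B.3.

*Step 2 (weights).* Let $\psi_m(x,\theta)$ be proportional to
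$$\Big(\delta+\min_{m'}|\theta-\theta_{m'}(x)|-|\theta-\theta_m(x)|\Big)_+,$$
normalized to sum to one over $m$. The weights $w_m(x)=\int\psi_m(x,\theta)\,dG_x(\theta)$ are continuous. This rule moves all but $\delta$ of the mass of $G_x$ by at most $3\delta$.

The family $\{G_x\}$ is weakly compact and hence tight. Also, $\theta\mapsto\varphi_\theta$ is uniformly continuous in total variation on compact sets. The error of the resulting labeled mixture therefore tends to zero, uniformly in $x$, as $\delta\to0$.

*Step 3 (necessity).* If $r=1$, a constant truth with $K$ distinct components requires $M\ge K$, by Lemma B.1. If $r\ge2$, take $j=\min\{d,E\}$ and $\mathcal X=X_j$. Let $p^*=K^{-1}\sum_i\varphi_{y_i}$, where $y$ is any configuration above the input. For $M<K+j$, Proposition B.6 and Lemma B.1 bound the uniform error away from zero.

*Step 4 (cubes).* Only the lower bound for $r\ge2$ remains. The complex $X_j$ embeds as a polyhedron in the interior of $[0,1]^n$ when $2j+1\le n$. Extend the unordered configuration to a neighborhood by a retraction. Multiply all its points by a continuous cutoff that equals one on $X_j$ and is supported in that neighborhood. This extends $p^*$ to a conditional $K$-mixture on the cube, and Step 3 applies. □

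*Proof of Corollary 3.3.* The negative statement is Step 3 above.

For the positive statement, form a pilot estimate at $x$ from a histogram of the outputs at the nearest observed input. Let the bins shrink and their union grow to $\mathbb R^p$, slowly enough that their number is $o(T_N)$. The $L^1$ bias tends to zero uniformly, because $p^*$ is uniformly continuous with compact image in $L^1$.

The expected $L^1$ sampling error of each histogram is $o(1)$, uniformly over the inputs. McDiarmid's inequality and $T_N/\log N\to\infty$ show that the largest sampling error tends to zero in probability.

The labeled $M$-mixtures have a countable dense subset in the uniform $L^1$ distance. Choose its first member whose distance to the pilot is within $1/N$ of the infimum. By Theorem 3.1, its distance to $p^*$ is at most twice the pilot error plus $1/N$. □

### B.7 Proof of Theorem 3.5

*Proof.* Put $j=M-K+1$. Under Assumption 3.4, let $\Delta>0$ be the smallest distance between two true parameters at a common input.

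*Step 1 (exact representation).* Let $\mathcal X'=\mathcal X$ if $M\ge K+E$ or $j>n$. Otherwise let $\mathcal X'$ be the $(j-1)$-skeleton of the cube complex. By Theorem 3.1 and Lemma B.1, a continuous list of length $M$ covers the true parameters within $\Delta/8$ on $\mathcal X'$.

Approximate this list by a Lipschitz list that covers them within $\Delta/4$. Formula (5) then gives Lipschitz vectors $c_i$ with disjoint supports. Given such vectors, define new parameters and weights by
$$\theta_m=\sum_i\min\{1,2Mc_{im}\}\,y_i,\qquad w_m=\sum_i\pi_i\frac{(c_{im}-\frac1{2M})_+}{\sum_{m'}(c_{im'}-\frac1{2M})_+}.\tag{6}$$
The denominators are at least $1/2$. These functions are Lipschitz and do not depend on the local labeling.

If component $i$ contributes to $w_m$, then $\theta_m=y_i$. Thus (6) represents $p^*$ exactly. This proves (i) when $\mathcal X'=\mathcal X$.

*Step 2 (extension from the skeleton).* In each cube use centered coordinates $u\in[-\frac12,\frac12]^n$. Let $\rho(u)$ be the $j$th smallest of $|u_1|,\dots,|u_n|$. Where $\rho>0$, set
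$$R(u)_a=\tfrac12\max\{-1,\min\{1,u_a/\rho(u)\}\}.$$
This map takes values in the $(j-1)$-skeleton, preserves faces, and agrees on faces shared by two cubes. Its local Lipschitz constant is $O(1/\rho)$.

Each cube is simply connected, so the true components can be labeled throughout it. Use the vectors $c_i(R(u))$ in (6), with the true weights and parameters at $u$. The definitions agree on shared faces, where two labelings differ by a constant permutation.

Take $0<\eta<1$. Interpolate linearly in $\rho$ between fixed weights and parameters on $\{\rho\le\eta/2\}$ and these functions on $\{\rho\ge\eta\}$. The result is bounded, continuous and $O(1/\eta)$-Lipschitz on each cube, hence on $\mathcal X$. It is exact outside $\{\rho<\eta\}$, which has volume $O(\eta^j)$. Taking $\eta$ to be a large constant multiple of $1/L$ proves (i).

*Step 3 (a truth for the lower bound).* In (ii) we have $1\le j\le E$. Embed $X_j$ as a polyhedron in $\mathbb R^{2j+1}$, and let $\mathcal X$ be the union of the lattice cubes within distance one of it. If the embedding is first dilated sufficiently, then $\mathcal X$ lies in a neighborhood that retracts onto $X_j$.

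Pull back the $H$-cover and its configurations along the retraction. Using a Lipschitz partition of unity, replace the configurations by a close, locally Lipschitz, equivariant approximation. They remain separated by some $\Delta>0$. With equal weights, they define a truth that satisfies Assumption 3.4.

*Step 4 (averaging over translations).* For $|v|\le1$, the map $x\mapsto x+v$ from $X_j$ to $\mathcal X$ is homotopic to the inclusion. It therefore pulls the cover back to a copy of $P_j$.

Fix a labeled $M$-mixture with $L$-Lipschitz parameters, where $L\ge1$. By Proposition B.6, it misses a true parameter by at least $\Delta/2$ at some point of $X_j+v$. It misses that parameter by at least $\Delta/4$ throughout a ball of radius $c_1/L$ in $\mathcal X$ about this point. By Lemma B.1, the total variation error on the ball is at least a fixed $\epsilon>0$.

Let $\mu$ be the sum of the volume measures of all simplices of $X_j$. Every ball of radius $s\le1$ centered on $X_j$ has $\mu$-measure at least $c_2s^j$. Hence
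$$\int_{X_j}D_{\rm TV}\big(q(\cdot\mid x+v),p^*(\cdot\mid x+v)\big)\,d\mu(x)\ge c_3L^{-j}\qquad(|v|\le1),$$
with $c_3>0$ independent of $q$, $v$ and $L$. Integrate over $v$. By Fubini's theorem, the resulting left side is at most $\mu(X_j)$ times the integrated error on $\mathcal X$. This proves (ii). □
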